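# Uniqueness conditions for three-way decompositions with linearly dependent loadings, without full column rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PARALIND decomposition is a Candecomp/Parafac decomposition whose loadings obey prescribed linear dependencies. The essential and partial uniqueness theorems of Stegeman and de Almeida require the component matrix in question to have full column rank. We prove both theorems under a weaker hypothesis. For generic component matrices, we give a matrix rank test for uniqueness of all three matrices up to the symmetries of the core array. The test is also necessary to within one row per mode, provided each matrix is determined by the array and the other two.

Our main result concerns local models. In these, each dependency is confined to a cluster of at most $\Delta$ terms, and the pairwise Khatri–Rao products of the constraint matrices have full column rank. Clusters of different modes may interlock. Let every dimension of the array be at least a fixed power of $2\Delta/\varepsilon$. If the number of parameters is at most $1-\varepsilon$ times the number of entries, then a component matrix of a generic solution is essentially unique exactly when it is so under full column rank. If the ratio is at least $1+\varepsilon$, none is essentially unique. For $n\times n\times n$ arrays, this raises the admissible number of columns from $n$ to order $n^2$, with the optimal constant.

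*Keywords:* PARALIND, CONFAC, Parafac, Tucker3, tensor decomposition, uniqueness.

*AMS subject classifications:* 15A69, 14N07, 62H25

## 1 Introduction

The Candecomp/Parafac (CP) decomposition writes a three-way array as a sum of outer products. Its use in data analysis rests on uniqueness results such as that of Kruskal [15]. When loadings are linearly dependent by design, one uses the PARALIND model of Bro, Harshman, Sidiropoulos and Lundy [5]. Its structural part is the real $I\times J\times K$ array

$$
X=\sum_{r=1}^R A\psi_r\circ B\phi_r\circ C\omega_r. \tag{1.1}
$$

The component matrices $A$ ($I\times R_1$), $B$ ($J\times R_2$) and $C$ ($K\times R_3$) are unknown. The vectors $\psi_r,\phi_r,\omega_r$ are the columns of fixed constraint matrices $\Psi,\Phi,\Omega$. If they are unit vectors, (1.1) is the CONFAC model of de Almeida, Favier and Mota [9].

We call $(A,B,C)$ a *solution* of size $(I,J,K)$. Any $(\bar A,\bar B,\bar C)$ that gives the same array is an *alternative*. The matrix $A$ is *essentially unique* if every alternative has $\bar A=AS$ with $S$ monomial, that is, a permutation matrix times a nonsingular diagonal matrix. With $\mathbf e_i$ the $i$th unit vector, put

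$$
G(d)=\Phi\,\mathrm{diag}(\Psi^Td)\,\Omega^T,\qquad M_i=B\,G(\mathbf e_i)\,C^T,\qquad\text{so that}\qquad X=\sum_{i=1}^{R_1}a_i\circ M_i. \tag{1.2}
$$

Stegeman and de Almeida proved the following theorem, together with a version for partial uniqueness [19, Theorem 6.2].

**Theorem 1.1** ([19, Theorem 4.2]) *Let $A$ have full column rank, let the $M_i$ be linearly independent, and let $N^*=\max_i\operatorname{rank}G(\mathbf e_i)$. Suppose that*

$$
\operatorname{rank}(B\,G(d)\,C^T)\le N^*\quad\text{implies that $d$ has at most one nonzero entry.} \tag{1.3}
$$

*Then $A$ is essentially unique.*

They observed that (1.3) is not necessary. They asked for conditions without the unknown vector $d$, and for results on the three matrices together. Stegeman and Lam [20] sharpened the conditions, to our knowledge still under full column rank.

Conditions that allow rank-deficient matrices exist for CP [10, 13, 16]. They also exist for sums of rank-$(1,L_r,L_r)$ terms [11], of which (1.2) is an instance. For $n\times n\times n$ arrays, these cover a number of columns at most linear in $n$. Quadratic ranges are known for generic sums of *independent* terms: see [3, 17] for uniqueness of CP, and [4] for the dimension of sums of terms of several types. Those results do not apply to terms that are chained together by shared vectors, as in

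$$
X=\sum_{i=1}^{q}\big(a_i\circ b_i\circ c_i+a_i\circ b_{i+1}\circ c_{i+3}\big),\qquad\text{indices modulo }q. \tag{1.4}
$$

In this paper, we obtain three results.

1. Theorem 3.2 contains Theorem 1.1 and its partial uniqueness version. It replaces full column rank of $A$ by a weaker hypothesis.
2. Theorem 3.4 is a rank test for generic uniqueness of the three matrices together, up to the symmetries of the core. It applies to every PARALIND model and is sharp to within one row per mode.
3. Theorem 4.2, the main result, treats generic solutions of local models for arrays that are large in every mode. Full column rank can then be replaced by $IR_1+JR_2+KR_3\le(1-\varepsilon)IJK$, and (1.3) by a necessary and sufficient condition. The factor $1-\varepsilon$ cannot be replaced by $1+\varepsilon$.

For example, consider (1.4) with $I=J=K=n$ large. Theorem 1.1 needs $q\le n$. We show that generic $A$, $B$ and $C$ are essentially unique for $10\le q\le(1-\varepsilon)n^2/3$, and that none of them is for $q\ge(1+\varepsilon)n^2/3$.

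Several tools come from earlier work. Comparing the tangent spaces at two solutions is a standard method [7, 8]. Passing from local to global uniqueness by adding a little data has analogues in [17, 18]. Jacobians and derivations are used for tensor networks in [2]. Specialization to coordinate blocks and degeneration by weights are used for independent terms in [1] and [12]. Lemma A.1 is due to Blomenhofer and Casarotti [3, 4]. The new steps are the row-by-row lifting of alternatives for an arbitrary fixed core, and the reduction of interlocking terms to independent ones.

Section 2 introduces symmetries and the notions of uniqueness. Section 3 contains the results for arbitrary models, and Section 4 the threshold for local models. Examples follow in Section 5 and a discussion in Section 6. The longer proofs are in the Appendix.

## 2 Symmetries and uniqueness in PARALIND

Here, we isolate the ambiguity that is present at every array size. Define the core $G=\sum_r\psi_r\circ\phi_r\circ\omega_r$. Then (1.1) reads

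$$
X=\mu(A,B,C):=(A,B,C)\cdot G=\sum_{i,j,k}g_{ijk}\,a_i\circ b_j\circ c_k .
$$

We write $\mathbf I$ for identity matrices. A *symmetry* is a triple $(S,T,U)$ of nonsingular matrices with $(S,T,U)\cdot G=G$. It gives the alternative $(AS,BT,CU)$, and these alternatives form the *orbit* of the solution. A *derivation* is a triple $(P,Q,W)$ that solves the linear system

$$
(P,\mathbf I,\mathbf I)\cdot G+(\mathbf I,Q,\mathbf I)\cdot G+(\mathbf I,\mathbf I,W)\cdot G=0. \tag{2.1}
$$

A solution is *regular* if the $M_i$ are linearly independent and the same holds in the other two modes. Equivalently, each component matrix is determined by $X$ and the other two. This is necessary for essential uniqueness of all three matrices [19, Lemma 4.5]. A property is *generic* if it holds outside a proper algebraic subset.

**Definition 2.1** *The model is* identified *at $(I,J,K)$ if a generic solution of that size is regular and has no alternatives outside its orbit.*

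If a regular solution has three matrices of full column rank, all its alternatives lie in its orbit [19, Proposition 3.3 and (4.2)]. An identified model therefore behaves as it does under full column rank.

**Lemma 2.2** *Let the model be identified at $(I,J,K)$, with $I\ge2$. The following are equivalent.*

*(i) $A$ is essentially unique for generic solutions of size $(I,J,K)$.*

*(ii) $S$ is monomial for every symmetry $(S,T,U)$.*

*(iii) $A$ is essentially unique for solutions whose three matrices have full column rank.*

**Proof.** Since a regular solution exists, the slices of $G$ are independent in each mode, so the solutions in (iii) are regular. In both (i) and (iii), the alternatives thus form the orbit. Hence (ii) implies both. Conversely, let a column $s$ of some $S$ have two nonzero entries. Then $As$ is proportional to no column of $A$, whether $A$ has full column rank or is generic with $I\ge2$. □

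Condition (1.3) with $B$ and $C$ identity matrices implies (ii). When the columns of $A$ can be rescaled at distinct rates, (ii) can be decided by linear algebra. The argument is conjugation of derivations, as in [6].

**Proposition 2.3** *Suppose some derivation has $P$ diagonal with distinct diagonal entries. Then (ii) holds if and only if $P$ is diagonal in every derivation.*

**Proof.** Let $(P,Q,W)$ be the given derivation and $(S,T,U)$ a symmetry. Then $(SPS^{-1},TQT^{-1},UWU^{-1})$ is a derivation. If $SPS^{-1}$ is diagonal, its eigenvectors are multiples of unit vectors, so $S$ is monomial. Conversely, any derivation gives symmetries $(e^{\tau P},e^{\tau Q},e^{\tau W})$. A monomial matrix near $\mathbf I$ is diagonal, so (ii) forces $P$ to be diagonal. □

## 3 Uniqueness results without full column rank

### 3.1 An essential and partial uniqueness condition

Let $\mathcal L$ be the span of the $M_i$. In Theorem 1.1, full column rank serves to recover $\mathcal L$ from $X$. We recover it from the equations of the model instead.

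Let $X^+$ be $X$ with a zero horizontal slice appended. Let $\mathcal K(X)$ be the space of $J\times K$ matrices $M$ such that

$$
\langle\nabla p(X^+),\,x\circ M\rangle=0
$$

for all $x\in\mathbb R^{I+1}$ and all polynomials $p$ that vanish on the arrays (1.1) of size $(I+1,J,K)$. Let $\mathcal T$ be the range of the Jacobian

$$
d\mu(\dot A,\dot B,\dot C)=(\dot A,B,C)\cdot G+(A,\dot B,C)\cdot G+(A,B,\dot C)\cdot G.
$$

**Lemma 3.1**

*(i) $\mathcal K(X)$ contains the matrices $\bar M_i$ of every alternative. In particular, it contains $\mathcal L$.*

*(ii) If $A$ has full column rank and the $M_i$ are independent, then $\mathcal K(X)=\mathcal L$.*

*(iii) For a generic solution, $x\circ M\in\mathcal T$ for all $M\in\mathcal K(X)$ and $x\in\mathbb R^I$.*

**Proof.** (i) The array $X^++\tau\,x\circ\bar M_i$ has the form (1.1) for every $\tau$. Differentiate $p$ along this line.

(ii) The horizontal slices of $X$ span $\mathcal L$. If $M\notin\mathcal L$, then the mode-1 unfolding of $X^++\tau\,\mathbf e_{I+1}\circ M$ has a minor of order $R_1+1$ that is a nonzero multiple of $\tau$. This minor vanishes on all arrays (1.1). Hence $M\notin\mathcal K(X)$.

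(iii) For a generic solution, $X$ is a smooth point of the Zariski closure of the model, with tangent space $\mathcal T$. So $\mathcal T$ is the orthogonal complement of the gradients of the equations for size $(I,J,K)$. Applied to the first $I$ slices, these are also equations for size $(I+1,J,K)$. □

**Theorem 3.2** *Let $A=[A_1|\cdots|A_F]$, where each part $A_f$ has full column rank. Let $N^*$ be the largest rank of $G(d)$ for $d$ supported in one part. Suppose that the $M_i$ are independent, that*

$$
\dim\mathcal K(X)=R_1, \tag{3.1}
$$

*and that $\operatorname{rank}(B\,G(d)\,C^T)\le N^*$ only if $d$ is supported in one part. Then every alternative satisfies $\bar A_f=A_{\pi(f)}S_f$, with $\pi$ a permutation and each $S_f$ nonsingular. If the parts are single columns, $A$ is essentially unique.*

**Proof.** By Lemma 3.1(i), $\mathcal K(X)=\mathcal L$. Let $\mathcal L_f$ and $\bar{\mathcal L}_f$ be the spans of the $M_i$ and the $\bar M_i$ in part $f$. Each element of $\bar{\mathcal L}_f$ lies in $\mathcal L$ and has rank at most $N^*$, so it lies in some $\mathcal L_{f'}$. A real vector space is not a finite union of proper subspaces. Hence $\bar{\mathcal L}_f\subseteq\mathcal L_{\pi(f)}$ for some map $\pi$.

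Compare the coefficients of the $M_i$ in $\sum a_i\circ M_i=\sum\bar a_i\circ\bar M_i$. The columns of $A_{f'}$ lie in the span of the columns of the parts $\bar A_f$ with $\pi(f)=f'$. Thus $\pi$ is onto, and so is a permutation. Moreover, part $f$ is at least as large as part $\pi(f)$ for every $f$. The sizes must then be equal, and $\bar A_f$ and $A_{\pi(f)}$ have the same column space. □

By Lemma 3.1(ii), this contains Theorems 4.2 and 6.2 of [19]. The results below show that (3.1) holds far beyond full column rank.

### 3.2 A rank test for the three component matrices

Each derivation gives a null vector $(AP,BQ,CW)$ of $d\mu$. For a regular solution, different derivations give different null vectors. Indeed, if $BQ=0$ and $CW=0$, then (2.1) gives $(P,B,C)\cdot G=0$, so $P=0$. The other modes are analogous.

**Definition 3.3** *A solution is* rigid *if it is regular and $d\mu$ has no other null vectors. With $\delta$ the dimension of the space of derivations, the second requirement is*

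$$
\operatorname{rank}d\mu=IR_1+JR_2+KR_3-\delta .
$$

This is the largest rank possible at a regular solution. So if one solution of a given size is rigid, then a generic one is.

**Theorem 3.4** *Consider any PARALIND model.*

*(i) Suppose there is a rigid solution of size $(I_0,J_0,K_0)$. Then the model is identified, and (3.1) holds generically, at every size with $I>I_0$, $J>J_0$ and $K>K_0$. One may also take $I=I_0$ if $I_0\ge R_1$, and likewise in the other modes.*

*(ii) If the model is identified at $(I,J,K)$, then a generic solution of that size is rigid.*

**Proof.** See Appendix. □

The test uses only ranks of explicit matrices at a single solution. Its conclusion concerns all alternatives of a generic solution, not only nearby ones.

## 4 A uniqueness threshold for local PARALIND models

Here, we determine asymptotically when the test succeeds, for a large class of models.

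**Definition 4.1** *A PARALIND model is $\Delta$-local if the following hold.*

*(a) After permuting its rows and columns, each of $\Psi,\Phi,\Omega$ is block diagonal, with blocks of full row rank that have at most $\Delta$ columns. The permutations may differ between the three matrices.*

*(b) The Khatri–Rao (column-wise Kronecker) products $\Phi\odot\Omega$, $\Omega\odot\Psi$ and $\Psi\odot\Phi$ have full column rank.*

Condition (b) holds whenever $R$ is the rank of the core, since a dependency would allow a term to be eliminated. A CONFAC model is $\Delta$-local when each vector is used between $1$ and $\Delta$ times and no two terms share two vectors. Since the permutations in (a) may differ, a local model need not split into small independent models. For instance, (1.4) with $q\ge10$ is 2-local and all its terms are chained together.

Put

$$
\lambda=\frac{IR_1+JR_2+KR_3}{IJK}.
$$

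**Theorem 4.2** *There is an absolute constant $c$ such that the following holds for every $0<\varepsilon<1$, every $\Delta$-local model, and every size with $\min(I,J,K)\ge(2\Delta/\varepsilon)^c$.*

*(i) If $\lambda\le1-\varepsilon$, then the model is identified and (3.1) holds generically. In particular, $A$ is essentially unique for generic solutions if and only if $S$ is monomial for every symmetry. The same holds for $B$ and $C$.*

*(ii) If $\lambda\ge1+\varepsilon$, then no component matrix of a generic solution is essentially unique. In fact, for any one column of $A$, $B$ or $C$, every sufficiently close vector takes its place in some alternative.*

**Proof.** See Appendix. □

No assumption is made on the ratios of $I$, $J$ and $K$. The cluster size $\Delta$ may grow as a small power of the least dimension. By Lemma 2.2, every essential uniqueness condition proved for component matrices of full column rank, such as those in [14, 19, 20], carries over to generic solutions under the hypotheses of (i).

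## 5 Examples

In the first two examples, $I=J=K=n\ge(4/\varepsilon)^c$. Both models are 2-local and have $\lambda=3q/n^2$.

The first example is (1.4) with $q\ge10$. Let $E_{jk}=\mathbf e_j\mathbf e_k^T$. In each mode, a combination of core slices has the form

$$
\sum_i d_i\,(E_{ii}+E_{i+u,i+v}),\qquad (u,v)=(1,3),\ (-1,2)\ \text{or}\ (-3,-2),
$$

so $N^*=2$. The bipartite graph of these positions consists of cycles of length $2q/\gcd(q,v-u)>6$. Hence any three nonzero entries in distinct rows and columns give a nonzero minor of order 3.

If $d$ has at least three nonzero entries, take three diagonal positions. Suppose its support is $\{i,j\}$. Since $2u$, $2v$ and $u+v$ are nonzero modulo $q$, we may assume $j-i\notin\{u,v\}$ after exchanging $i$ and $j$. Take the positions $(i,i)$, $(j,j)$ and $(i+u,i+v)$. Thus the core satisfies (1.3) in every mode. By Theorem 4.2, all three matrices of a generic solution are essentially unique if $q\le(1-\varepsilon)n^2/3$, and none is if $q\ge(1+\varepsilon)n^2/3$.

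This range depends on the sharing of vectors. As a CP model with $2q$ terms, (1.4) has more free parameters than entries once $q$ exceeds about $n^2/6$. As a sum of $q$ independent rank-$(1,2,2)$ terms, this happens at about $n^2/5$.

In the second example, (1.3) fails. For odd $q\ge3$, let

$$
X=\sum_{i=1}^q a_i\circ b_i\circ c_i+\sum_{i\text{ odd},\ i<q}a_i\circ b_{i+1}\circ c_{i+2}.
$$

The case $q=3$ is model (8.2) of [19]. We have $\operatorname{rank}G(\mathbf e_2+\mathbf e_q)=2=N^*$, so Theorem 1.1 never applies.

We use Proposition 2.3. For arbitrary $x$, put $y_i=0$ for odd $i$ and $y_i=x_{i+1}-x_{i-1}$ for even $i$. Then $(\mathrm{diag}(x),\mathrm{diag}(y),-\mathrm{diag}(x+y))$ is a derivation. Now take any derivation. For $i\ne h$, entry $(i,h,h)$ of (2.1) reads $P_{ih}=0$, with two exceptions for each odd $i<q$:

$$
P_{i,i+1}+W_{i+1,i+2}=0,\qquad P_{i,i+2}+Q_{i+2,i+1}=0 .
$$

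Entry $(i+2,i+2,i+1)$ gives $W_{i+1,i+2}=0$, and entry $(i+1,i+2,i+1)$ gives $Q_{i+2,i+1}=0$. So $P$ is diagonal. Hence $A$ is generically essentially unique for $q\le(1-\varepsilon)n^2/3$.

The third example shows that condition (b) of Definition 4.1 cannot be dropped. With $a_0=a_{q+1}=0$, let

$$
X=\sum_{l=1}^{q+1}(a_l-a_{l-1})\circ(b_l\circ c_l+b_{l+1}\circ c'_l).
$$

Here $C$ consists of all $c_l$ and $c_l'$, and $B$ and $C$ have full column rank. After expanding the products, (a) holds with $\Delta=4$. Put $d_0=d_{q+1}=0$. The rank of $G(d)$ is the size of the union of the pairs $\{l,l+1\}$ with $d_l\ne d_{l-1}$. This is 3 if $d$ has one nonzero entry and at least 4 if it has more. So $A$ is essentially unique when it has full column rank.

Now let the columns of $A$ be pairwise independent, with $Az=0$ for some $z\ne0$. For small $\tau$, put

$$
\theta_l=1-\tau\sum_{h<l}z_h,\qquad \bar a_l=\theta_la_l+\tau\sum_{h<l}z_ha_h .
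$$

Then $\bar a_0=\bar a_{q+1}=0$ and $\bar a_l-\bar a_{l-1}=\theta_l(a_l-a_{l-1})$. Dividing $c_l$ and $c'_l$ by $\theta_l$ gives an alternative. If $z_h$ is the first nonzero entry of $z$, then $h<q$ and the direction of $\bar a_{h+1}$ varies with $\tau$. So $A$ is not essentially unique. This includes generic solutions with $I=q-1\ge2$, for which $\lambda$ tends to zero as $q$ grows.

## 6 Discussion

For generic solutions of large local models, the uniqueness problem separates into two questions. The core determines which ambiguities are unavoidable. A parameter count determines whether there are any others. For arbitrary models, the count is replaced by the rank test of Theorem 3.4.

The results have limits. Theorem 3.2 is deterministic, but we verify (3.1) only under full column rank or for generic solutions. Theorem 4.2 leaves open the window $|\lambda-1|<\varepsilon$, and we have not optimized $c$. For small arrays, Theorem 3.4 should be applied directly. Finally, we reduce condition (ii) of Lemma 2.2 to linear algebra only under the hypothesis of Proposition 2.3.

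## Appendix: proofs

### Proof of Theorem 3.4

(i) We work over $\mathbb C$ in Steps 1–3. A real rigid solution is also rigid over $\mathbb C$.

*Step 1: appending rows preserves rigidity.* Let $(A,B,C)$ arise from a rigid $(A',B',C')$ by appending rows. It is clearly regular. The old rows of a null vector $(\dot A,\dot B,\dot C)$ form a null vector at $(A',B',C')$. After subtracting $(AP,BQ,CW)$ for a suitable derivation, we may assume that these rows vanish. Restricting modes 2 and 3 to the old rows gives $(\dot A,B',C')\cdot G=0$, so $\dot A=0$. Likewise, $\dot B=0$ and $\dot C=0$.

Suppose now that $(A,B,C)$ is rigid after the last row of $A$ is deleted. Then

$$
\mathcal L=\{M:\ \mathbf e_I\circ M\in\mathcal T\}. \tag{A.1}
$$

Indeed, if $d\mu(\dot A,\dot B,\dot C)=\mathbf e_I\circ M$, the same subtraction makes $\dot B$ and $\dot C$ zero, so $M\in\mathcal L$. The reverse inclusion is clear. Together with Lemma 3.1, this proves the assertion about (3.1).

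*Step 2: the orbit of a regular solution is closed.* Every symmetry satisfies

$$
(\mathbf I,BT,CU)\cdot G=(S^{-1},B,C)\cdot G. \tag{A.2}
$$

By regularity, $S^{-1}$ is a fixed linear function of the left-hand side. The same holds in the other modes. So along a convergent sequence in the orbit, $(S^{-1},T^{-1},U^{-1})$ converges to a triple that fixes $G$. The slices of $G$ are independent in each mode, so this triple is nonsingular. Hence the limit of the sequence lies in the orbit.

*Step 3: lifting alternatives.* We prove identification at all sizes allowed in (i), by induction on

$$
\max(R_1-I,0)+\max(R_2-J,0)+\max(R_3-K,0).
$$

If this is zero, generic component matrices have full column rank and the claim is known. Otherwise, say $I<R_1$. Then $I>I_0$, and the claim holds at $(I+1,J,K)$.

Let $\mathcal O$ be the set of solutions that are rigid after the last row of $A$ is deleted. By Step 1, it is nonempty and Zariski open, and its elements are rigid. Let $\mathcal V$ be the Zariski closure of the image of $\mu$. The rank of $d\mu$ is constant on $\mathcal O$, so it equals $\dim\mathcal V$.

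Put $\rho=IR_1+JR_2+KR_3-\dim\mathcal V$. By the fibre dimension theorem, every component of a nonempty fibre of $\mu$ has dimension at least $\rho$. By the same theorem, the complement of $\mathcal O$ meets a generic fibre in dimension less than $\rho$, or not at all. Therefore a generic solution $(A,B,C)$ has the following properties:

- it lies in $\mathcal O$, and $X$ is a smooth point of $\mathcal V$;
- its alternatives in $\mathcal O$ are dense among all its alternatives, also in the Euclidean topology;
- a row can be appended to $A$ so that the resulting $(A^+,B,C)$ has no alternatives outside its orbit.

Take an alternative $(\bar A,\bar B,\bar C)$ in $\mathcal O$. At both solutions, the range of $d\mu$ is the tangent space of $\mathcal V$ at $X$. By (A.1), the $M_i$ and the $\bar M_i$ are bases of the same space. So $(\mathbf I,B,C)\cdot G=(S,\bar B,\bar C)\cdot G$ for some $S$, and regularity gives $\bar A=AS$.

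It follows that $(A^+S,\bar B,\bar C)$ is an alternative to $(A^+,B,C)$, and so lies in its orbit. Deleting the appended row shows that $(\bar A,\bar B,\bar C)$ lies in the orbit of $(A,B,C)$. By density and Step 2, every alternative does.

*Step 4: real solutions.* A generic real solution avoids the exceptional algebraic set. If the alternative is real, then (A.2) determines $S^{-1}$ by a real linear system. So $S$ is real, and likewise $T$ and $U$.

(ii) Near a generic solution, $d\mu$ has constant rank. Each null vector is therefore the velocity of a smooth curve of alternatives through the solution. This curve has the form $(AS(\tau),BT(\tau),CU(\tau))$. By (A.2), the symmetry is smooth in $\tau$ and is the identity at $\tau=0$. Its derivative there is a derivation that yields the given null vector. □

### Two lemmas for Theorem 4.2

Let $V=\mathbb R^{s_1\times s_2\times s_3}$. A *translate* of a subspace of $V$ is its image under a triple of nonsingular matrices. The first lemma is a form of [4, Theorems 3.3 and 3.5] with weaker constants. We include its short proof, which is their stationarity argument.

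**Lemma A.1** *Let $\mathcal W_1,\dots,\mathcal W_L$ be subspaces of $V$ whose dimensions sum to $w$. Take $k_l$ generic translates of each $\mathcal W_l$, and put $\ell=\sum k_l\dim\mathcal W_l$. Their sum is direct if $\ell\le\dim V-w^2$. It equals $V$ if $\ell>\dim V+w^2$.*

**Proof.** Denote the sum by $\mathcal S(k)$, and let $h(k)$ be the generic value of $\sum_l\dim(\mathcal W_l\cap\mathcal S(k))$. Write $k+j$ for the result of adding $j$ to each $k_l$.

Suppose $h(k+1)=h(k)>0$, and choose $l$ with $\mathcal W_l\cap\mathcal S(k)\ne0$. Adding one generic translate does not change this intersection. Hence neither does exchanging one translate for a new generic one of the same type. Exchanging them all, we find a fixed nonzero array that lies in $\mathcal S(k)$ for generic translates. The arrays with this property form a subspace that equals all its translates. Such a nonzero subspace is $V$, so $\mathcal S(k)=V$.

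If $\mathcal S(k)$ is not direct, then $h(k)\ge1$. Since $h\le w$, the values $h(k),\dots,h(k+w)$ cannot increase strictly. So $\mathcal S(k+w)=V$, and $\dim V<\ell+w^2$. This proves the first claim.

For the second, discard the types with $k_l<w$ and lower the other $k_l$ by $w$. This lowers $\ell$ by at most $w^2$, so the sum is not direct. By the preceding paragraph, restoring $w$ translates of each remaining type gives $V$. □

From now on the model is $\Delta$-local. The *vertices* are the column indices of $A$, $B$ and $C$, taken as three disjoint sets. The row sets of the blocks in Definition 4.1(a) partition them into *groups*. Each term $r$ uses one group in each mode. A group has at most $\Delta$ vertices and is used by at most $\Delta$ terms. In particular, $R_\nu\le R\le\Delta R_{\nu'}$ for all modes $\nu,\nu'$. By (a) and (b), the slices of $G$ are independent in each mode.

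Join two vertices of different modes by an *edge* if some term uses both of their groups. All degrees are at most $2\Delta^2$, and vertices of one group have the same neighbours. An edge has *type* $\nu$ if it misses mode $\nu$. A *triad* is a set of three vertices, one in each mode, at pairwise distance at most 3. Let $t$ be the number of triads, and put

$$
D=(3\Delta^2)^6,\qquad m=\lceil20D/\varepsilon\rceil,\qquad\kappa=\lceil8\Delta/\varepsilon\rceil .
$$

At most $D$ vertices lie within distance 6 of a vertex, and at most $D$ triads contain it. The constants implied by $O(\cdot)$ are bounded by fixed powers of $2\Delta/\varepsilon$. "Large" means larger than a suitable fixed power.

For a vertex $v$, let $n_v$ be the length of its column. Let $\mathcal N(v)$ be the set of vertices of the same mode within distance 2. For an edge $e$, let $n_e$ be the array size in the mode that $e$ misses. Let $\mathcal N(e)$ be the set of vertices that complete $e$ to a triad.

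For $e=\{j,k\}$ of type 1, put $\Lambda_e=\mathbb R^I\circ b_j\circ c_k$, and similarly for the other types. Let $\mathcal Z$ be the span of the arrays $a_i\circ b_j\circ c_k$ over all triads.

**Lemma A.2** *Let $I\le J\le K\le\kappa J$ be large multiples of $m$, and let $E$ be a set of edges.*

*(i) Suppose $E$ has $R_\nu$ edges of each type $\nu$, and $\sum_E n_e\le(1-\varepsilon/2)IJK$. Then for some $(A,B,C)$,*

$$
\dim\Big(\mathcal Z+\sum_{e\in E}\Lambda_e\Big)=t+\sum_{e\in E}\big(n_e-|\mathcal N(e)|\big).
$$

*(ii) Suppose $\sum_E n_e\ge(1+\varepsilon/2)IJK$. Then $\sum_E\Lambda_e=\mathbb R^{I\times J\times K}$ for some $(A,B,C)$.*

**Proof.** In each mode, cut the row indices into $m$ equal intervals, called colours. The array splits into $m^3$ *cells* of size $s_1\times s_2\times s_3$, where $(s_1,s_2,s_3)=(I,J,K)/m$. Put $\sigma=s_1s_2s_3$. We shall colour the vertices, and take each column generic on the interval of its colour and zero elsewhere.

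A vertex *belongs* to a cell if it has that cell's colour in its mode. An edge or triad belongs to a cell if all its vertices do. The array of a triad is supported on the one cell to which the triad belongs. The space $\Lambda_e$ is the direct sum of its restrictions to the $m$ cells to which $e$ belongs. So dimensions can be counted cell by cell.

In a cell, we apply Lemma A.1 to four subspaces: $\mathbb R^{s_1}\circ\mathbf e_1\circ\mathbf e_1$, its two analogues, and the sum of these three. Then $w\le6s_3$, so $w^2=O(\sigma/I)$.

We also need a variance bound. Select vertices independently with a common probability. In a family of $N$ edges or $N$ triads, count the members whose vertices are all selected. For edges, we may also require that no other vertex adjacent to the edge is selected. Each such count is a sum of $N$ indicators, each correlated with only $O(1)$ others. By Chebyshev's inequality, it is within $O(\sqrt N)$ of its mean with probability greater than $1-1/(4m^3)$.

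(i) Colour the vertices one at a time. Give each a uniformly random colour among those not yet used in its mode within distance 6. Given the past, a vertex belongs to a fixed cell with probability at most $p=1/(m-D)$. The vertices of the cell can thus be coupled to form a subset of an independent selection with probability $p$.

Let $y_\nu$ count the edges of $E$ of type $\nu$ in the cell, and let $y_0$ count its triads. Put

$$
y=s_1y_1+s_2y_2+s_3y_3+(s_1+s_2+s_3)y_0 .
$$

We have $t\le DR_\nu$ for each $\nu$, and $1+Dp=mp$. So under independent selection, the mean of $y$ is at most

$$
p^2(1+Dp)\sum_\nu s_\nu R_\nu\le(mp)^3(1-\varepsilon/2)\sigma\le(1-\varepsilon/4)\sigma .
$$

Also $R_1\le JK$, $R_2\le IK$, $R_3\le IJ$ and $t\le DIJ$. Hence the deviations of the four counts contribute $O(\sigma/I)$ to $y$. By a union bound over the cells, some colouring has $y\le(1-\varepsilon/4)\sigma+O(\sigma/I)\le\sigma-w^2$ in every cell. Fix this colouring.

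Two vertices of the same mode in one cell are at distance greater than 6. Therefore, within a cell:

- distinct triads are disjoint;
- an edge that meets a triad lies in it;
- two distinct edges that meet form a triad.

Call an edge of $E$ in the cell *free* if it lies in no triad of the cell. The free edges and the triads are pairwise disjoint, so their vectors are chosen independently. Assign to each free edge the restriction of $\Lambda_e$. Assign to each triad, with restricted vectors $a,b,c$, the space

$$
\mathbb R^{s_1}\circ b\circ c+a\circ\mathbb R^{s_2}\circ c+a\circ b\circ\mathbb R^{s_3}.
$$

By Lemma A.1, the sum of the assigned spaces is direct.

In the dimension to be computed, a free edge of type $\nu$ thus contributes $s_\nu$. A triad contributes 1, plus $s_\nu-1$ for each edge of $E$ of type $\nu$ in it. The vertices of $\mathcal N(e)$ have distinct colours, so $e$ fails to be free in exactly $|\mathcal N(e)|$ of its $m$ cells. Summing over the cells gives the formula.

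(ii) Discard edges until each type contributes at most $2IJK$ to $\sum n_e$. The hypothesis still holds. Colour the vertices independently and uniformly. Call an edge *isolated* in a cell if it belongs to the cell and no other vertex adjacent to it does. This has probability at least $m^{-2}(1-D/m)$.

Let $y_\nu$ now count the isolated edges of $E$ of type $\nu$. The mean of $\sum s_\nu y_\nu$ is at least $(1+\varepsilon/2)(1-\varepsilon/20)\sigma\ge(1+\varepsilon/4)\sigma$. The deviations again contribute $O(\sigma/I)$. So some colouring has $\sum s_\nu y_\nu>\sigma+w^2$ in every cell. Isolated edges are pairwise disjoint, and by Lemma A.1 their spaces fill each cell. □

### Proof of Theorem 4.2

By symmetry, assume $I\le J\le K$. We write formulas for the first mode. The notation "$+\cdots$" stands for the analogous terms of the other two modes.

We use the following degeneration. Give each vertex an integer weight, and multiply its column by $\tau$ to that power. The *initial part* of an $R_2\times R_3$ matrix $Y$ retains those nonzero entries whose two vertices have the least total weight. After division by a power of $\tau$, the rescaled $BYC^T$ tends to $B\,\mathrm{in}(Y)\,C^T$ as $\tau\to0$. The dimension of a span cannot increase in the limit. By Gaussian elimination, every space of matrices has a basis whose initial parts are independent.

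We need two choices of weights. *Coarse* weights assign distinct powers of 2 to the groups, each vertex taking the weight of its group. An initial part is then supported on a product of two groups. *Fine* weights assign distinct powers of 2 to the vertices. An initial part then has one nonzero entry.

**Part (i).**

*Step 1: reduction of the size.* Let $I_0,J_0,K_1$ be the largest multiples of $m$ smaller than $I,J,K$, and let $K_0=\min(K_1,\kappa J_0)$. At $(I_0,J_0,K_1)$ we have $\lambda\le1-\varepsilon+O(1/I)\le1-3\varepsilon/4$. If $K_0=\kappa J_0$, then

$$
\frac{R_1}{J_0K_0}+\frac{R_2}{I_0K_0}\le\frac{2\Delta}{\kappa}\cdot\frac{R_3}{I_0J_0}\le\frac\varepsilon4. \tag{A.3}
$$

In either case, $\lambda\le1-\varepsilon/2$ at $(I_0,J_0,K_0)$. By Theorem 3.4 and Lemma 2.2, it suffices to find a rigid solution of this size, which we rename $(I,J,K)$.

*Step 2: a space of local perturbations of the core.* For a term $r$, put $\mathcal N_1(r)=\mathcal N(i)$, where $i$ is any vertex in the first-mode group used by $r$. Consider the arrays

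$$
\mathbf e_h\circ\phi_r\circ\omega_r\qquad(1\le h\le R_1,\ 1\le r\le R), \tag{A.4}
$$

and their analogues in the other two modes. Call (A.4) *near* if $h\in\mathcal N_1(r)$ and *far* otherwise, and likewise in the other modes. Let $\mathcal Y$ be the span of all near arrays. Its elements are supported on triads.

We claim that the far arrays of all three modes are jointly independent modulo $\mathcal Y$. Each near or far array is supported on one product $\alpha\times\beta\times\gamma$ of groups, so it suffices to consider one product. If it supports a far array (A.4), then no edge joins $\alpha$ to $\beta$ or to $\gamma$. It then supports none of the arrays of the other two modes. The arrays (A.4) are independent because $\Phi\odot\Omega$ has full column rank. This proves the claim.

*Step 3: a dimension bound.* We show that generic solutions satisfy

$$
\dim\big(\mathcal T+(A,B,C)\cdot\mathcal Y\big)\ge\dim\mathcal Y+\sum_v\big(n_v-|\mathcal N(v)|\big). \tag{A.5}
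$$

For each first-mode group $\alpha$, choose a basis of $\operatorname{span}\{G(\mathbf e_i):i\in\alpha\}$ with independent coarse initial parts. Label these initial parts $Y_i$, $i\in\alpha$. Each $Y_i$ is supported on one product $\beta\times\gamma$. It is a combination of the $\phi_r\omega_r^T$ for terms $r$ that use $\alpha$, $\beta$ and $\gamma$. Different groups $\alpha$ involve different terms, so all the $Y_i$ are independent by (b).

Put $\mathcal N'(i)=\mathcal N(e)$ for any edge $e$ between $\beta$ and $\gamma$. This set does not depend on $e$, and it contains $\mathcal N(i)$. Do the same in the other modes, and define

$$
\mathcal T'=\sum_i\mathbb R^I\circ BY_iC^T+\cdots,\qquad
\mathcal Y'=\mathcal Y+\operatorname{span}\{\mathbf e_h\circ Y_i:\ 1\le i\le R_1,\ h\in\mathcal N'(i)\}+\cdots .
$$

The array $\mathbf e_h\circ Y_i$ lies in $\mathcal Y$ if $h\in\mathcal N(i)$. Otherwise it is a combination of far arrays. By Step 2,

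$$
\dim\mathcal Y'=\dim\mathcal Y+\sum_v\big(|\mathcal N'(v)|-|\mathcal N(v)|\big). \tag{A.6}
$$

For each product $\beta\times\gamma$, apply fine weights to the span of the $Y_i$ supported on it. Its initial positions are distinct edges between $\beta$ and $\gamma$, one for each such $Y_i$. Over all modes, this gives a set $E$ with $R_\nu$ edges of type $\nu$ and with $\sum_E|\mathcal N(e)|=\sum_v|\mathcal N'(v)|$. Rescaling columns does not change $\mathcal Z$. Rescale the solution from Lemma A.2(i) with fine weights and small $\tau\neq0$. We obtain a solution with

$$
\dim(\mathcal T'+\mathcal Z)\ge t+\sum_v\big(n_v-|\mathcal N'(v)|\big). \tag{A.7}
$$

The space $\mathcal Y'$ lies in the $t$-dimensional space of arrays supported on triads, whose image under $(A,B,C)$ is $\mathcal Z$. Also, $\mathcal T'+(A,B,C)\cdot\mathcal Y$ contains $(A,B,C)\cdot\mathcal Y'$. Hence

$$
\dim\big(\mathcal T'+(A,B,C)\cdot\mathcal Y\big)\ge\dim(\mathcal T'+\mathcal Z)-(t-\dim\mathcal Y').
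$$

With (A.6) and (A.7), this is (A.5) with $\mathcal T'$ in place of $\mathcal T$.

Now rescale with coarse weights. This does not change $(A,B,C)\cdot\mathcal Y$, because each near array is supported on one product of groups. For small $\tau\ne0$ we obtain (A.5). Being a lower bound on a matrix rank, (A.5) then holds generically.

*Step 4: rigidity.* Take a generic solution. Since $|\mathcal N(i)|\le D<I$, the span of the $a_h$ with $h\in\mathcal N(i)$ has a complement $\mathcal U_i\ne0$ of dimension $I-|\mathcal N(i)|$. Define complements in the other modes likewise. Consider the linear map

$$
\big(Y,(u_v)\big)\longmapsto(A,B,C)\cdot Y+\sum_iu_i\circ M_i+\cdots,\qquad Y\in\mathcal Y,\quad u_v\in\mathcal U_v .
$$

We have $\mathbf e_h\circ G(\mathbf e_i)\in\mathcal Y$ for $h\in\mathcal N(i)$. So the range of this map is $\mathcal T+(A,B,C)\cdot\mathcal Y$. By (A.5), the map is injective.

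Let $(\dot A,\dot B,\dot C)$ be a null vector of $d\mu$. Write $\dot a_i=Ap_i+u_i$, with $p_i$ supported on $\mathcal N(i)$ and $u_i\in\mathcal U_i$. Let $P$ have columns $p_i$, and define $Q$ and $W$ likewise. The left-hand side $Y$ of (2.1) then lies in $\mathcal Y$, and $(Y,(u_v))$ is mapped to zero. So $Y=0$ and all $u_v=0$. The null vector therefore comes from a derivation.

Finally, suppose $\sum_h d_hM_h=0$ with some $d_i\ne0$. For $0\ne u\in\mathcal U_i$, the triple $(ud^T,0,0)$ is a null vector with $u_i\ne0$, which is impossible. The other modes are analogous. So the solution is regular, and hence rigid.

**Part (ii).** Fix a vertex $v$. Let $\mathcal T_v$ be the range of $d\mu$ when column $v$ is held fixed. Apply fine weights to the spans of the core slices in the three modes, omitting slice $v$. This gives a set $E$ with $R_\nu$ edges of type $\nu$, except for one fewer in the mode of $v$. If the $\Lambda_e$, $e\in E$, span $\mathbb R^{I\times J\times K}$ for some solution, then by degeneration $\mathcal T_v$ is the whole space for generic solutions.

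If $K\le\kappa J$, we use all of $E$, for which $\sum n_e\ge(1+\varepsilon-I^{-2})IJK$. If $K>\kappa J$, the first estimate in (A.3) gives

$$
\frac{R_3}{IJ}\ge\frac{1+\varepsilon}{1+\varepsilon/4}\ge1+\frac{3\varepsilon}5 .
$$

In that case we keep only the edges of type 3. Whether their spaces span does not depend on $K$, so we may replace $K$ by $J$.

In both cases, round the sizes up to multiples of $m$. Since $I$ is large, Lemma A.2(ii) applies. Deleting the added rows preserves spanning.

Thus, at a generic solution, $d\mu$ is onto even when any one column is held fixed. By the implicit function theorem, every small change of that column can be compensated by the other columns. Since all dimensions are at least 2, no component matrix is essentially unique. □
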